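\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\rm(\roman*)},itemsep=0pt}
\setlist[enumerate,2]{label={\rm(\alph*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BL}{\mathcal{B}}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\rc}[1]{\mathbin{\overset{#1}{\diamond}}}
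\newcommand{\rcc}[1]{\mathbin{\overset{#1}{\scriptstyle\blacklozenge}}}
\newcommand{\Mix}{\mathsf{M}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\proj}{proj}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The Realization Problem for Parametrized\\
Resolvent Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maximally monotone operator and a linear contraction generate a
curve of resolvent compositions, indexed by a positive parameter. We
determine which curves of operators arise in this way. The criterion
is a condition on finite chains of graph points, and a realization can
always be found in a space with only one additional dimension. For
curves of linear operators, realizability reduces to a two-point
Schwarz--Pick inequality, although linear realizations require
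analyticity. Curves of proximal compositions are characterized by two
concavity conditions and have a unique canonical realization. Finally,
we show that, in finite dimension, resolvent mixtures have a unique
continuation property in the parameter exactly when their linear
operators are surjective. This covers resolvent averages of arbitrary
maximally monotone operators.
\end{abstract}

\noindent\textbf{Keywords.}
Compressed resolvent, monotone operator, proximal composition,
resolvent average, resolvent composition, Schwarz--Pick inequality,
unique continuation.

\smallskip
\noindent\textbf{MSC classification.} 47H05, 47A20, 47H09, 49N15

\section{Introduction}

In what follows, $\HH$ and $\GG$ are real Hilbert spaces, all scalar
products and norms are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$,
and $\BL(\HH,\GG)$ stands for the bounded linear operators from $\HH$
to $\GG$. Given $L\in\BL(\HH,\GG)$, $B\colon\GG\to2^\GG$, and
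$\gamma\in\RPP$, the \emph{resolvent composition} and the
\emph{resolvent cocomposition} of \cite{Comb23,Corn24} are
\begin{equation}
L\rc{\gamma}B
=\bigl(L^*\circ(B+\gamma^{-1}\Id)^{-1}\circ L\bigr)^{-1}
-\gamma^{-1}\Id
\quad\text{and}\quad
L\rcc{\gamma}B=\bigl(L\rc{1/\gamma}B^{-1}\bigr)^{-1}.
\end{equation}
We call the pair $(L,B)$ \emph{admissible} if $\|L\|\leq1$ and $B$ is
maximally monotone. Such a pair generates a curve
$\gamma\mapsto L\rc{\gamma}B$ of maximally monotone operators on
$\HH$, and we ask which curves are obtained.

\begin{definition}
\label{d:1}
Let $\varnothing\neq I\subset\RPP$. A family
$(A_\gamma)_{\gamma\in I}$ of maximally monotone operators from $\HH$
to $2^\HH$ is \emph{realizable} if there exist a real Hilbert space
$\GG$ and an admissible pair $(L,B)$ such that
$(\forall\gamma\in I)$ $A_\gamma=L\rc{\gamma}B$.
\end{definition}

Resolvent compositions were introduced in \cite{Comb23}. They have
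explicit resolvents, and they include resolvent mixtures and the
resolvent average \cite{Bart16}. Their continuity and limits with
respect to $\gamma$ are studied in \cite{Corn24}. For positive linear
$B$, monotonicity in the L\"owner order and norm convergence are
obtained in \cite{Corn25}, and the corresponding operations on convex
functions are analyzed in \cite{Comb24}. All these works derive
properties of the curve from a given pair $(L,B)$. The converse
problem has a classical linear counterpart, the theory of compressed
resolvents which originates with Naimark and \v{S}traus. There,
self-adjoint relations correspond to Nevanlinna families
\cite[Theorem~3.9]{Derk06} and nonnegative ones to Stieltjes families
\cite{Arli20}. In that theory the curves are holomorphic and $\GG$
must in general be infinite-dimensional, even if $\dim\HH=1$. We are
not aware of a realization theorem for nonlinear operators.

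We solve the problem raised by Definition~\ref{d:1}, and the answer
differs from the linear one in both respects. One can always take
$\GG=\HH\oplus\RR$ (Theorem~\ref{t:gauge}). A family indexed by an
interval is realizable if and only if all its finite chains of graph
points can be copied, from a fixed starting point, into the scalar
family $(\gamma^{-1}\Id_\RR)_{\gamma\in I}$ with the same products of
increments (Theorem~\ref{t:chain}). If the operators $A_\gamma$ are
linear, all that remains of holomorphy is the Schwarz--Pick inequality
(Theorem~\ref{t:lin}). We also solve the realization problem for
proximal compositions (Theorem~\ref{t:prox}). In contrast with this
flexibility, a curve of resolvent averages of arbitrary maximally
monotone operators on a Euclidean space is determined by any of its
arcs (Theorem~\ref{t:rigid}).

Section~\ref{sec:2} collects the facts we need. General families are
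treated in Section~\ref{sec:3}, Schwarz--Pick inequalities in
Section~\ref{sec:4}, and convex functions in Section~\ref{sec:5}.
Section~\ref{sec:6} concerns the rigidity of resolvent mixtures.

\section{Notation and background}
\label{sec:2}

We use the terminology of \cite{Livre}. In particular, $\gra A$ is the
graph of $A\colon\HH\to2^\HH$, $J_A=(\Id+A)^{-1}$ is its resolvent,
$\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex
functions on $\HH$, $f^*$ is the conjugate of $f$, and $d_C$ is the
distance to a set $C$. The words increasing and decreasing are meant
in the wide sense, and $\preccurlyeq$ is the L\"owner order. We
reserve the letter $E$ for the isometry
\begin{equation}
E\colon\HH\to\HH\oplus\RR\colon x\mapsto(x,0).
\end{equation}

\begin{lemma}
\label{l:op}
Let $(L,B)$ be admissible, let $\gamma\in\RPP$, let $x$ and $x^*$ be
in $\HH$, and set $\Psi=\Id-L\circ L^*$. Then the following hold:
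\begin{enumerate}
\item\label{l:opi}
$L\rc{\gamma}B$ and $L\rcc{\gamma}B$ are maximally monotone, and they
coincide if $L$ is an isometry.
\item\label{l:opii}
$J_{\gamma(L\rc{\gamma}B)}=L^*\circ J_{\gamma B}\circ L$ and
$J_{\gamma(L\rcc{\gamma}B)}
=\Id-L^*\circ L+L^*\circ J_{\gamma B}\circ L$.
\item\label{l:opiii}
$x^*\in(L\rc{\gamma}B)x\Leftrightarrow(\exists\,v\in\GG)$
$x=L^*v$ and $Lx^*-\gamma^{-1}\Psi v\in Bv$.
\item\label{l:opiv}
$x^*\in(L\rcc{\gamma}B)x\Leftrightarrow(\exists\,v\in\GG)$
$x^*=L^*v$ and $v\in B(Lx-\gamma\Psi v)$.
\item\label{l:opv}
If $L=E$, then
$x^*\in(E\rc{\gamma}B)x\Leftrightarrow(\exists\,r\in\RR)$
$(x^*,-r/\gamma)\in B(x,r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:opi}: \cite[Corollary~4.5(ii) and Proposition~3.4(i)]{Corn24}.
\ref{l:opii}: \cite[Proposition~3.2]{Corn24}.
\ref{l:opiii}--\ref{l:opiv}: These restate the identities
$L\rc{\gamma}B=(L^*\circ(B+\gamma^{-1}\Psi)^{-1}\circ L)^{-1}$ and
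$L\rcc{\gamma}B=L^*\circ(B^{-1}+\gamma\Psi)^{-1}\circ L$ of
\cite[Proposition~3.3]{Corn24}.
\ref{l:opv}: Apply \ref{l:opiii} with $\Psi\colon(x,r)\mapsto(0,r)$.
\end{proof}

The \emph{proximal composition} $L\rc{\gamma}g$ and the
\emph{proximal cocomposition} $L\rcc{\gamma}g$ of a function $g$ will
be used through the following description.

\begin{lemma}
\label{l:fun}
Let $L\in\BL(\HH,\GG)$ satisfy $0<\|L\|\leq1$, let
$g\in\Gamma_0(\GG)$, let $\gamma\in\RPP$, let $x\in\HH$, and set
$\Phi=(\|\cdot\|^2-\|L^*\cdot\|^2)/2$. Then the following hold:
\begin{enumerate}
\item\label{l:funi}
$(L\rc{\gamma}g)(x)=\inf_{L^*v=x}(g(v)+\Phi(v)/\gamma)$ and
$(L\rcc{\gamma}g)(x)=\inf_{v\in\GG}(g(v)+\Phi^*(Lx-v)/\gamma)$.
\item\label{l:funii}
Both functions are in $\Gamma_0(\HH)$,
$(L\rc{\gamma}g)^*=L\rcc{1/\gamma}g^*$, and
$(L\rcc{\gamma}g)^*=L\rc{1/\gamma}g^*$.
\item\label{l:funiii}
$\partial(L\rc{\gamma}g)=L\rc{\gamma}\partial g$.
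\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:funi}: \cite[Proposition~3.2(i)--(ii) and (3.7)]{Comb24}.
\ref{l:funii}: \cite[Propositions~3.1(ii) and~3.7]{Comb24}.
\ref{l:funiii}: \cite[Example~4.14(i)]{Corn24}.
\end{proof}

\begin{lemma}
\label{l:hyp}
For $p=(x,u)$ and $p'=(x',u')$ in $\HH\times\RPP\subset\HH\oplus\RR$,
define $d(p,p')$ by
\begin{equation}
\label{e:hyp}
2\sinh\frac{d(p,p')}{2}=\frac{\|p-p'\|}{\sqrt{uu'}}.
\end{equation}
Then $d$ satisfies the triangle inequality.
\end{lemma}
\begin{proof}
The first components of three points lie in an affine subspace of
dimension at most two. We may therefore assume that $\HH=\RR^2$, in
which case $d$ is the distance of the upper half-space model of
hyperbolic space \cite[Section~3.3]{Bear83}.
\end{proof}

\section{Realizable families}
\label{sec:3}

From now on, $\HH\neq\{0\}$. In this section and the next one,
$\varnothing\neq I\subset\RPP$, $(A_\gamma)_{\gamma\in I}$ is a family
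of maximally monotone operators from $\HH$ to $2^\HH$, and
\begin{equation}
\Sigma=\bigl\{(\gamma,x,x^*)\in I\times\HH\times\HH\mid
x^*\in A_\gamma x\bigr\}.
\end{equation}
Generic points of $\Sigma$ are written $a=(\gamma,x,x^*)$ and
$b=(\mu,y,y^*)$, and we set
\begin{equation}
q(a,b)=\scal{x-y}{x^*-y^*}\quad\text{and}\quad
c(a,b)=\frac{\gamma+\mu}{2\sqrt{\gamma\mu}}
=\cosh\Bigl(\frac12\ln\frac{\mu}{\gamma}\Bigr).
\end{equation}
We write $q$ and $c$ when the points are clear from the context. For
all real numbers $u$ and $v$,
\begin{align}
\label{e:id}
u^2+v^2-2cuv
&=\bigl(\sqrt\gamma u-\sqrt\mu v\bigr)
\Bigl(\frac{u}{\sqrt\gamma}-\frac{v}{\sqrt\mu}\Bigr)\nonumber\\
&=(u-v)^2-2(c-1)uv\nonumber\\
&=(v-cu)^2-(c^2-1)u^2.
\end{align}

\subsection{Reduction to one additional dimension}

\begin{definition}
A \emph{gauge} for $(A_\gamma)_{\gamma\in I}$ is a function
$m\colon\Sigma\to\RP$ such that
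\begin{equation}
\label{e:gauge}
(\forall a\in\Sigma)(\forall b\in\Sigma)\quad
m(a)^2+m(b)^2-2c(a,b)m(a)m(b)\leq q(a,b).
\end{equation}
\end{definition}

By \eqref{e:id}, a gauge satisfies
\begin{equation}
\label{e:cons}
q(a,b)\geq-2(c-1)m(a)m(b)
\quad\text{and, if $\gamma=\mu$,}\quad
|m(a)-m(b)|\leq\sqrt{q(a,b)}.
\end{equation}

\begin{theorem}
\label{t:gauge}
The following are equivalent:
\begin{enumerate}
\item\label{t:gi}
$(A_\gamma)_{\gamma\in I}$ is realizable.
\item\label{t:gii}
There exists an admissible pair $(L,B)$ such that
$(\forall\gamma\in I)$ $A_\gamma=L\rcc{\gamma}B$.
\item\label{t:giii}
$(A_\gamma)_{\gamma\in I}$ has a gauge.
\item\label{t:giv}
There exists a maximally monotone operator $B$ on $\HH\oplus\RR$ such
that $(\forall\gamma\in I)$ $A_\gamma=E\rc{\gamma}B=E\rcc{\gamma}B$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:gi}$\Rightarrow$\ref{t:giii}: Let $(L,B)$ realize the family.
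Since $\|L\|\leq1$, the self-adjoint operator $\Psi=\Id-L\circ L^*$ is
monotone. For every $a=(\gamma,x,x^*)\in\Sigma$, choose $v_a$ as in
Lemma~\ref{l:op}\ref{l:opiii} and set
$w_a=\gamma^{-1/2}\Psi^{1/2}v_a$. By monotonicity of $B$ and the
Cauchy--Schwarz inequality,
\begin{align}
\label{e:nec}
q(a,b)=\scal{v_a-v_b}{Lx^*-Ly^*}
&\geq\scal{v_a-v_b}{\Psi(\gamma^{-1}v_a-\mu^{-1}v_b)}\nonumber\\
&=\|w_a\|^2+\|w_b\|^2-2c\scal{w_a}{w_b}\nonumber\\
&\geq\|w_a\|^2+\|w_b\|^2-2c\|w_a\|\,\|w_b\|.
\end{align}
Thus, $a\mapsto\|w_a\|$ is a gauge.

\ref{t:gii}$\Rightarrow$\ref{t:giii}: Choose $v_a$ as in
Lemma~\ref{l:op}\ref{l:opiv} and set
$w_a=\gamma^{1/2}\Psi^{1/2}v_a$. Then
$q(a,b)\geq\scal{\Psi(\gamma v_a-\mu v_b)}{v_a-v_b}
=\|w_a\|^2+\|w_b\|^2-2c\scal{w_a}{w_b}$, and we conclude as in
\eqref{e:nec}.

\ref{t:giii}$\Rightarrow$\ref{t:giv}: Let $m$ be a gauge. By
\eqref{e:gauge} and the first identity in \eqref{e:id}, the set
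\begin{equation}
\Bigl\{\Bigl(\bigl(x,\sqrt\gamma\,m(a)\bigr),
\bigl(x^*,-m(a)/\sqrt\gamma\bigr)\Bigr)
\Bigm| a=(\gamma,x,x^*)\in\Sigma\Bigr\}
\end{equation}
is the graph of a monotone operator on $\HH\oplus\RR$. Let $B$ be a
maximally monotone extension of it \cite[Theorem~20.21]{Livre} and let
$\gamma\in I$. Lemma~\ref{l:op}\ref{l:opv} yields
$\gra A_\gamma\subset\gra(E\rc{\gamma}B)$. Since $A_\gamma$ is
maximally monotone, Lemma~\ref{l:op}\ref{l:opi} forces
$A_\gamma=E\rc{\gamma}B=E\rcc{\gamma}B$.

Finally, \ref{t:giv} contains \ref{t:gi} and \ref{t:gii}.
\end{proof}

In particular, the resolvent averages of any number of maximally
monotone operators on $\HH$ are, for all $\gamma$ simultaneously, the
resolvent compositions of a single operator on $\HH\oplus\RR$
(see \cite[Examples~3.11 and~4.6]{Corn24}). Constant gauges already
produce many other realizable families.

\begin{example}
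Let $A\colon\HH\to2^\HH$ be maximally monotone, let $\alpha$ and
$\beta$ be in $\RPP$, and let $(T_\gamma)_{\gamma\in I}$ be continuous
$\alpha$-strongly monotone operators from $\HH$ to $\HH$ such that
$\|T_\gamma x-T_\mu x\|\leq\beta|\ln(\mu/\gamma)|$ for all $x$,
$\gamma$, and $\mu$. Then $(A+T_\gamma)_{\gamma\in I}$ is realizable.
\end{example}
\begin{proof}
These operators are maximally monotone
\cite[Corollaries~20.28 and~25.5(i)]{Livre}. With
$\sigma=|\ln(\mu/\gamma)|$, we have $2(c-1)\geq\sigma^2/4$ and
$q(a,b)\geq\alpha\|x-y\|^2-\beta\sigma\|x-y\|
\geq-\beta^2\sigma^2/(4\alpha)$. Hence,
$m\equiv\beta/\sqrt\alpha$ is a gauge.
\end{proof}

\subsection{The chain criterion}

We now eliminate the unknown function $m$. For $a$ and $b$ in
$\Sigma$, set
\begin{equation}
\begin{cases}
D_{a,b}=\bigl\{u\in\RP\mid(c^2-1)u^2+q\geq0\bigr\}\\
\varphi_{a,b}\colon D_{a,b}\to\RP\colon
u\mapsto cu+\sqrt{(c^2-1)u^2+q}.
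\end{cases}
\end{equation}
The set $D_{a,b}$ is empty or a closed half-line, and $\varphi_{a,b}$
is continuous and increasing. By the last identity in \eqref{e:id},
$v=\varphi_{a,b}(u)$ solves $u^2+v^2-2cuv=q$ and, for all real numbers
$u$, $v$, and $\overline u$,
\begin{equation}
\label{e:key}
\bigl[\,u^2+v^2-2cuv\leq q\;\text{ and }\;|u|\leq\overline u\,\bigr]
\quad\Rightarrow\quad
\bigl[\,\overline u\in D_{a,b}\;\text{ and }\;
|v|\leq\varphi_{a,b}(\overline u)\,\bigr].
\end{equation}

The next theorem is our main result. The construction of a gauge as an
infimum over chains is modeled on Rockafellar's construction of a
potential for a cyclically monotone operator \cite{Rock66}. Here it
only yields an approximate form of \eqref{e:gauge}, and the error is
removed by means of Lemma~\ref{l:hyp}.

\begin{theorem}
\label{t:chain}
Suppose that $I$ is an interval and fix $a_0\in\Sigma$. Call a finite
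sequence $(a_k)_{0\leq k\leq n}=(\gamma_k,x_k,x_k^*)_{0\leq k\leq n}$
in $\Sigma$ which starts at $a_0$ a chain of length $n$. Then the
following are equivalent:
\begin{enumerate}
\item\label{t:ci}
$(A_\gamma)_{\gamma\in I}$ is realizable.
\item\label{t:cii}
There exists $r_0\in\RR$ such that, for every chain
$(a_k)_{0\leq k\leq n}$, there exist real numbers $r_1,\ldots,r_n$
which satisfy
\begin{equation}
(\forall k\in\{1,\ldots,n\})\quad
(r_k-r_{k-1})\Bigl(\frac{r_k}{\gamma_k}
-\frac{r_{k-1}}{\gamma_{k-1}}\Bigr)
=\scal{x_k-x_{k-1}}{x_k^*-x_{k-1}^*}.
\end{equation}
\item\label{t:ciii}
There exists $u_0\in\RP$ such that, for every chain
$(a_k)_{0\leq k\leq n}$, the recursion
\begin{equation}
\label{e:rec}
(\forall k\in\{1,\ldots,n\})\quad u_k=\varphi_{a_{k-1},a_k}(u_{k-1})
\end{equation}
is well defined, that is, no radicand is negative.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:ci}$\Rightarrow$\ref{t:ciii}: Let $m$ be a gauge
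(Theorem~\ref{t:gauge}) and set $u_0=m(a_0)$. By \eqref{e:key} and
induction, $u_k$ is well defined and $u_k\geq m(a_k)$.

\ref{t:ciii}$\Rightarrow$\ref{t:cii}: Set $r_k=\sqrt{\gamma_k}u_k$ and
use \eqref{e:id}.

\ref{t:cii}$\Rightarrow$\ref{t:ciii}: Set
$u_0=|r_0|/\sqrt{\gamma_0}$. By \eqref{e:id}, \eqref{e:key}, and
induction, $u_k$ is well defined and $u_k\geq|r_k|/\sqrt{\gamma_k}$.

\ref{t:ciii}$\Rightarrow$\ref{t:ci}: For $a\in\Sigma$, let
$m(a)\in\RP$ be the infimum of the terminal values $u_n$ of
\eqref{e:rec} over all chains which end at $a$. By
Theorem~\ref{t:gauge}, it is enough to show that $m$ is a gauge.

\emph{Step 1.} Let $a$ and $b$ be in $\Sigma$. If a chain ends at $a$
with terminal value $u$, appending $b$ to it shows that
$u\in D_{a,b}$ and $m(b)\leq\varphi_{a,b}(u)$. Since $D_{a,b}$ is
closed and $\varphi_{a,b}$ is continuous,
\begin{equation}
\label{e:s1}
m(a)\in D_{a,b}\quad\text{and}\quad m(b)\leq\varphi_{a,b}(m(a)).
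\end{equation}

\emph{Step 2.} We claim that the inequality in \eqref{e:gauge} holds
whenever $q(a,b)\geq0$ and that, for all $a$ and $b$ in $\Sigma$,
\begin{equation}
\label{e:s2}
\bigl(m(a)-m(b)\bigr)^2-q\leq(c^2-1)m(a)m(b).
\end{equation}
Set $u=m(a)$ and $v=m(b)$. By symmetry, we assume that $u\leq v$. If
$v\geq cu$, then \eqref{e:s1} gives $(v-cu)^2\leq(c^2-1)u^2+q$. By
\eqref{e:id}, this is the inequality in \eqref{e:gauge}, and it
implies \eqref{e:s2} because $2(c-1)\leq c^2-1$. If $v<cu$, then
$(v-u)^2\leq(c-1)u(v-u)$. On the one hand, this gives
$(v-u)^2-2(c-1)uv\leq0$, hence the inequality in \eqref{e:gauge} when
$q\geq0$. On the other hand, it gives $(v-u)^2\leq(c^2-1)u(v-u)$.
Adding the inequality $-q\leq(c^2-1)u^2$ supplied by \eqref{e:s1}, we
obtain \eqref{e:s2}.

\emph{Step 3.} It remains to consider $a=(\gamma,x,x^*)$ and
$b=(\mu,y,y^*)$ with $q(a,b)<0$. Then $x\neq y$ and, by monotonicity,
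$\gamma\neq\mu$, say $\gamma<\mu$. Set $w=x-y$ and $w^*=y^*-x^*$, so
that $\scal{w}{w^*}>0$, and consider the BFGS update of the identity,
\begin{equation}
M=\proj_{\{w\}^\perp}+\frac{\scal{\cdot}{w^*}}{\scal{w}{w^*}}\,w^*.
\end{equation}
This self-adjoint operator is the identity on $\{w,w^*\}^\perp$ and it
is positive definite on the span of $\{w,w^*\}$. It is therefore
strongly monotone. Since $Mw=w^*$, we can set $z=Mx+x^*=My+y^*$.

Let $\nu\in[\gamma,\mu]\subset I$. Since $M+A_\nu-z$ is maximally
monotone and strongly monotone, it has a unique zero $x(\nu)$
\cite[Corollaries~25.5(i) and~23.37(ii)]{Livre}. Set
\begin{equation}
\omega_\nu=\bigl(\nu,x(\nu),z-Mx(\nu)\bigr)\in\Sigma
\quad\text{and}\quad
p_\nu=\bigl(M^{1/2}x(\nu),m(\omega_\nu)\bigr)\in\HH\oplus\RR.
\end{equation}
Then $\omega_\gamma=a$, $\omega_\mu=b$, and
$q(\omega_\nu,\omega_{\nu'})=-\|M^{1/2}(x(\nu)-x(\nu'))\|^2$.
Therefore, for all $\nu$ and $\nu'$ in $[\gamma,\mu]$, \eqref{e:s2}
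reads
\begin{equation}
\label{e:s3}
\|p_\nu-p_{\nu'}\|^2\leq
\sinh^2\Bigl(\frac12\ln\frac{\nu'}{\nu}\Bigr)\,
m(\omega_\nu)m(\omega_{\nu'}).
\end{equation}
If some $m(\omega_\nu)$ vanished, \eqref{e:s3} would give
$p_\gamma=p_\nu=p_\mu$, contradicting $x\neq y$. The points $p_\nu$
thus lie in $\HH\times\RPP$, and \eqref{e:hyp} and \eqref{e:s3} yield
\begin{equation}
d(p_\nu,p_{\nu'})\leq2\sinh\frac{d(p_\nu,p_{\nu'})}{2}
\leq\sinh\Bigl|\frac12\ln\frac{\nu'}{\nu}\Bigr|.
\end{equation}
Set $\delta=(1/2)\ln(\mu/\gamma)$ and let $n\geq1$. Applying
Lemma~\ref{l:hyp} along the parameters
$(\gamma e^{2k\delta/n})_{0\leq k\leq n}$, we get
$d(p_\gamma,p_\mu)\leq n\sinh(\delta/n)$. Letting $n\to+\infty$ gives
$d(p_\gamma,p_\mu)\leq\delta$. Hence,
\begin{equation}
\bigl(m(a)-m(b)\bigr)^2-q(a,b)=\|p_\gamma-p_\mu\|^2
\leq4\sinh^2(\delta/2)\,m(a)m(b)=2(c-1)m(a)m(b),
\end{equation}
which is the inequality in \eqref{e:gauge}.
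\end{proof}

As with cyclic monotonicity, no bound can be placed on the length of
the chains, even on the real line.

\begin{example}
Let $\HH=\RR$, $I=\RPP$, and $K=\{2^j\mid j\in\NN\}$. Let
$\gra A_\gamma$ be the union over $l\in\mathbb Z$ of the following
arcs, which join $(l,l)$ to $(l+1,l+1)$ in the square $[l,l+1]^2$. If
$l\notin K$, the arc consists of the lower and right sides of the
square. If $l\in K$, it is the graph of
$x\mapsto x+(1/2)\sin(l\ln\gamma)d_{\mathbb Z}(x)$. Set $a_0=(1,0,0)$.
Then the following hold:
\begin{enumerate}
\item\label{ex:i}
For every $n\geq1$, the recursion \eqref{e:rec} with $u_0=2n$ is well
defined along every chain of length at most $n$.
\item\label{ex:ii}
$(A_\gamma)_{\gamma\in I}$ is not realizable.
\end{enumerate}
\end{example}
\begin{proof}
Each $A_\gamma$ is monotone with $\ran(\Id+A_\gamma)=\RR$, hence
maximally monotone.

\ref{ex:i}: Let $a$ and $b$ be in $\Sigma$, and set $t=|x-y|$ and
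$\sigma=|\ln(\mu/\gamma)|$. We have $q\geq0$ unless $(x,x^*)$ and
$(y,y^*)$ lie in a common square with $l\in K$. In that case,
$q\geq t^2/2-l\sigma t/4\geq-l^2\sigma^2/32$, while
$c^2-1\geq\sigma^2/4$ and $x\geq l$. Thus, in all cases, every
$u\geq|x|$ belongs to $D_{a,b}$. Further, $|x^*-x|\leq1$ and
$|y^*-y|\leq1$, so that $q\geq(t-2)^2$ if $t\geq2$. Hence,
$\varphi_{a,b}(u)\geq u+t-2$. By induction, $u_k$ is well defined and
$u_k\geq2(n-k)+|x_k|$ for $k\leq n$.

\ref{ex:ii}: Suppose that $m$ is a gauge. By \eqref{e:cons}, on
$\{1\}\times\gra A_1$, it is constant along horizontal and vertical
segments, and it varies by at most $1$ along each arc with $l\in K$.
Let $l=2^j$, $a=(1,l+5/8,l+5/8)$, and
$b=(e^{\pi/(2l)},l+1/2,l+3/4)$. Then $m(a)\leq m(a_0)+j+1$ and
$q(a,b)=-1/64$. Since $m(a)\in D_{a,b}$ by \eqref{e:key}, we obtain
$(m(a_0)+j+1)\sinh(\pi/2^{j+2})\geq1/8$, which fails for large $j$.
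\end{proof}

\section{Schwarz--Pick inequalities}
\label{sec:4}

When the operators $A_\gamma$ are linear, there is an explicit gauge
and pairs of points suffice. Here the set $I$ is arbitrary, and the
realizing operator $B$ is not required to be linear.

\begin{theorem}
\label{t:lin}
Suppose that, for every $\gamma\in I$, $\gra A_\gamma$ is a vector
subspace. Then $(A_\gamma)_{\gamma\in I}$ is realizable if and only
if, for all $(\gamma,x,x^*)$ and $(\mu,y,y^*)$ in $\Sigma$,
\begin{equation}
\label{e:sp}
\scal{x}{y^*}+\scal{y}{x^*}\leq
\frac{\gamma+\mu}{\sqrt{\gamma\mu}}
\sqrt{\scal{x}{x^*}\scal{y}{y^*}}.
\end{equation}
\end{theorem}
\begin{proof}
Given $a$ and $b$ in $\Sigma$, set $u=\sqrt{\scal{x}{x^*}}$,
$v=\sqrt{\scal{y}{y^*}}$, and $\chi=\scal{x}{y^*}+\scal{y}{x^*}$.
Then $q(a,b)=u^2+v^2-\chi$. Thus, \eqref{e:sp} says that
$a\mapsto\sqrt{\scal{x}{x^*}}$ is a gauge, and sufficiency follows
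from Theorem~\ref{t:gauge}.

Conversely, let $m$ be any gauge and let $s$ and $t$ be in $\RPP$. The
second inequality in \eqref{e:cons} gives
$m(\gamma,sx,sx^*)\leq m(\gamma,0,0)+su$ and
$m(\mu,ty,ty^*)\leq m(\mu,0,0)+tv$. The first one then gives
\begin{equation}
s^2u^2+t^2v^2-st\chi\geq
-2(c-1)\bigl(m(\gamma,0,0)+su\bigr)\bigl(m(\mu,0,0)+tv\bigr).
\end{equation}
Replace $(s,t)$ by $(ns,nt)$, divide by $n^2st$, and let
$n\to+\infty$. We obtain $\chi\leq(s/t)u^2+(t/s)v^2+2(c-1)uv$. The
infimum over $s/t$ yields $\chi\leq2cuv$, which is \eqref{e:sp}.
\end{proof}

\begin{remark}
Let $\HH=\mathbb C$, regarded as a real space, and let $A_\gamma$ be
multiplication by a number $\zeta_\gamma$ with
$\operatorname{Re}\zeta_\gamma>0$. Then \eqref{e:sp} becomes
$|\overline{\zeta_\gamma}+\zeta_\mu|^2\leq
4c^2\operatorname{Re}\zeta_\gamma\operatorname{Re}\zeta_\mu$, that is,
\begin{equation}
\biggl|\frac{\zeta_\gamma-\zeta_\mu}
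{\overline{\zeta_\gamma}+\zeta_\mu}\biggr|
\leq\frac{|\gamma-\mu|}{\gamma+\mu}.
\end{equation}
This is the Schwarz--Pick inequality for holomorphic self-maps of the
right half-plane. Holomorphic interpolation of the data
$\gamma\mapsto\zeta_\gamma$ requires all the Pick matrices to be
positive semidefinite. Realizability requires this only of those of
order two.
\end{remark}

\begin{corollary}
\label{c:thompson}
Suppose that the operators $(A_\gamma)_{\gamma\in I}$ are bounded,
linear, and self-adjoint. Then the family is realizable if and only
if, for all $\gamma<\mu$ in $I$,
\begin{equation}
\label{e:th}
\frac{\gamma}{\mu}A_\gamma\preccurlyeq A_\mu\preccurlyeq
\frac{\mu}{\gamma}A_\gamma.
\end{equation}
\end{corollary}
\begin{proof}
For $\gamma=\mu$, \eqref{e:sp} is the Cauchy--Schwarz inequality. Let
$\gamma<\mu$, set $\theta=\mu/\gamma$, $P=A_\gamma$, and $Q=A_\mu$,
and write $P[x]=\scal{x}{Px}$. Then \eqref{e:sp} reads
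\begin{equation}
\label{e:sp2}
(\forall x\in\HH)(\forall y\in\HH)\quad
\sqrt\theta\,\scal{x}{(P+Q)y}\leq(1+\theta)\sqrt{P[x]\,Q[y]}.
\end{equation}
Taking $y=x$ gives
$(\sqrt{Q[x]}-\sqrt{\theta P[x]})(\sqrt{\theta Q[x]}-\sqrt{P[x]})
\leq0$, hence \eqref{e:th}. Conversely, if \eqref{e:th} holds, then
$U=\theta P-Q$ and $V=\theta Q-P$ are monotone. By the Cauchy--Schwarz
inequality for $U\oplus V$,
\begin{align}
\sqrt\theta(\theta-1)\scal{x}{(P+Q)y}
&=\scal{\sqrt\theta x}{Uy}+\scal{x}{V(\sqrt\theta y)}\nonumber\\
&\leq\sqrt{(\theta U+V)[x]\,(U+\theta V)[y]}
=(\theta^2-1)\sqrt{P[x]\,Q[y]},
\end{align}
which gives \eqref{e:sp2}.
\end{proof}

For strongly monotone operators, \eqref{e:th} says that
$\ln\gamma\mapsto A_\gamma$ is nonexpansive for the Thompson metric.
This differs from the nonexpansiveness property of \cite{Corn25},
where $\gamma$ is fixed and $B$ varies. We close this section with an
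estimate of the same type for nonlinear families.

\begin{proposition}
Let $(L,B)$ be admissible with $0\in B0$, and let
$(A_\gamma)_{\gamma\in\RPP}$ be either
$(L\rc{\gamma}B)_{\gamma\in\RPP}$ or
$(L\rcc{\gamma}B)_{\gamma\in\RPP}$. Let $\gamma$, $\mu$, and $\lambda$
be in $\RPP$. Then
\begin{equation}
\label{e:nsp}
(\forall z\in\HH)\quad
\|J_{\lambda A_\gamma}z-J_{\lambda A_\mu}z\|\leq
\frac{|\sqrt\gamma-\sqrt\mu|}{\sqrt\gamma+\sqrt\mu}\,\|z\|,
\end{equation}
and the constant is optimal for every $(\gamma,\mu,\lambda)$.
\end{proposition}
\begin{proof}
In the proof of Theorem~\ref{t:gauge}, we can choose $v_a=0$ at the
points $a=(\nu,0,0)$. The resulting gauge $m$ vanishes at these
points. Set $x=J_{\lambda A_\gamma}z$, $y=J_{\lambda A_\mu}z$,
$a=(\gamma,x,(z-x)/\lambda)$, and $b=(\mu,y,(z-y)/\lambda)$. By
\eqref{e:cons},
$\lambda m(a)^2\leq\scal{x}{z-x}=\|z\|^2/4-\|x-z/2\|^2$, and likewise
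for $b$. Using \eqref{e:cons} again, we get
\begin{equation}
\|x-y\|^2=-\lambda q(a,b)\leq(c-1)\lambda\bigl(m(a)^2+m(b)^2\bigr)
\leq\frac{c-1}{2}\bigl(\|z\|^2-\|x-y\|^2\bigr).
\end{equation}
Thus, $(c+1)\|x-y\|^2\leq(c-1)\|z\|^2$, which is \eqref{e:nsp}. Now
take $\GG=\HH\oplus\HH$, $L\colon x\mapsto(x,0)$, and
$B\colon(x,y)\mapsto(\kappa y,-\kappa x)$, where
$\kappa^2=1/(\lambda\sqrt{\gamma\mu})$.
Lemma~\ref{l:op}\ref{l:opiii} gives $A_\nu=\kappa^2\nu\,\Id$ for every
$\nu\in\RPP$, and equality holds in \eqref{e:nsp}.
\end{proof}

\section{Realization by proximal compositions}
\label{sec:5}

The extension argument of Theorem~\ref{t:gauge} need not produce a
subdifferential. For convex functions, the realization problem has a
different answer, and the realization is explicit.

\begin{theorem}
\label{t:prox}
Let $(f_\gamma)_{\gamma\in\RPP}$ be a family in $\Gamma_0(\HH)$. Then
the following are equivalent:
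\begin{enumerate}
\item\label{t:pi}
There exist $\GG$, $g\in\Gamma_0(\GG)$, and $L\in\BL(\HH,\GG)$ with
$0<\|L\|\leq1$ such that $f_\gamma=L\rc{\gamma}g$ for every
$\gamma\in\RPP$.
\item\label{t:pii}
The same holds with $L\rcc{\gamma}g$ in place of $L\rc{\gamma}g$.
\item\label{t:piii}
For every $x\in\HH$, each of the functions
$\gamma\mapsto\gamma f_\gamma(x)$ and $\gamma\mapsto f_\gamma^*(x)$ is
either identically $+\infty$, or real-valued and concave on $\RPP$.
\item\label{t:piv}
There exists $g\in\Gamma_0(\HH\oplus\RR)$ such that
$\dom g\subset\HH\times\RP$, the functions $g(x,\cdot)$ are decreasing
on $\RP$, and
\begin{equation}
\label{e:model}
(\forall\gamma\in\RPP)(\forall x\in\HH)\quad
f_\gamma(x)=\inf_{r\in\RR}\Bigl(g(x,r)+\frac{r^2}{2\gamma}\Bigr).
\end{equation}
\end{enumerate}
In this case, the function $g$ in \ref{t:piv} is unique, and
\begin{equation}
\label{e:inv}
(\forall x\in\HH)(\forall r\in\RP)\quad
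g(x,r)=\sup_{\gamma\in\RPP}\Bigl(f_\gamma(x)-\frac{r^2}{2\gamma}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
\ref{t:piv}$\Rightarrow$\ref{t:pi} and \ref{t:pii}: For $L=E$, we have
$\Phi(x,r)=r^2/2$, while $\Phi^*(x,r)$ equals $r^2/2$ if $x=0$ and
$+\infty$ otherwise. By Lemma~\ref{l:fun}\ref{l:funi}, \eqref{e:model}
means that $f_\gamma=E\rc{\gamma}g=E\rcc{\gamma}g$.

\ref{t:pi} or \ref{t:pii}$\Rightarrow$\ref{t:piii}: By
Lemma~\ref{l:fun}\ref{l:funi}--\ref{l:funii}, each of the two
functions is the infimum of a possibly empty family of affine
functions of $\gamma$, and neither takes the value $-\infty$.

\ref{t:piii}$\Rightarrow$\ref{t:piv}: Set
\begin{equation}
\begin{cases}
S=\bigl\{(x,\alpha,\beta)\in\HH\times\RR^2\mid
(\forall\gamma\in\RPP)\;f_\gamma(x)\leq\alpha+\beta/\gamma\bigr\}\\
S^*=\bigl\{(x^*,\alpha^*,\beta^*)\in\HH\times\RR^2\mid
(\forall\gamma\in\RPP)\;
f_\gamma^*(x^*)\leq\alpha^*+\beta^*\gamma\bigr\}.
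\end{cases}
\end{equation}
A real-valued concave function on $\RPP$ is the infimum of its affine
majorants. Hence, for all $\gamma$, $x$, and $x^*$,
\begin{equation}
\label{e:env}
f_\gamma(x)=\inf_{(\alpha,\beta):\,(x,\alpha,\beta)\in S}
\Bigl(\alpha+\frac\beta\gamma\Bigr)
\quad\text{and}\quad
f_\gamma^*(x^*)=
\inf_{(\alpha^*,\beta^*):\,(x^*,\alpha^*,\beta^*)\in S^*}
(\alpha^*+\beta^*\gamma).
\end{equation}
In particular, $S$ and $S^*$ are nonempty. Let $(x,\alpha,\beta)\in S$
and $(x^*,\alpha^*,\beta^*)\in S^*$. By the Fenchel--Young inequality,
$\scal{x}{x^*}\leq\alpha+\alpha^*+\beta/\gamma+\beta^*\gamma$ for
every $\gamma\in\RPP$. Letting $\gamma\to0$ and $\gamma\to+\infty$
shows that $\beta\geq0$ and $\beta^*\geq0$, and the infimum over
$\gamma$ gives
\begin{equation}
\label{e:fy}
\scal{x}{x^*}\leq\alpha+\alpha^*+2\sqrt{\beta\beta^*}.
\end{equation}
Define $g(x,r)=+\infty$ for $r<0$ and
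\begin{equation}
g(x,r)=\sup_{(x^*,\alpha^*,\beta^*)\in S^*}
\bigl(\scal{x}{x^*}-\alpha^*-r\sqrt{2\beta^*}\bigr)
\quad\text{for}\;\;r\geq0.
\end{equation}
Then $g$ is convex, lower semicontinuous, and decreasing in $r\geq0$,
and it does not take the value $-\infty$. By \eqref{e:fy},
$g(x,\sqrt{2\beta})\leq\alpha$ for every $(x,\alpha,\beta)\in S$.
Thus, $g\in\Gamma_0(\HH\oplus\RR)$ and, by \eqref{e:env}, the infimum
in \eqref{e:model} is at most $f_\gamma(x)$. On the other hand, since
$r^2/(2\gamma)-r\sqrt{2\beta^*}\geq-\beta^*\gamma$, \eqref{e:env}
yields
\begin{equation}
g(x,r)+\frac{r^2}{2\gamma}\geq
\sup_{(x^*,\alpha^*,\beta^*)\in S^*}
\bigl(\scal{x}{x^*}-\alpha^*-\beta^*\gamma\bigr)
=f_\gamma^{**}(x)=f_\gamma(x).
\end{equation}
This proves \eqref{e:model}.

Finally, let $g$ be any function as in \ref{t:piv} and fix $x\in\HH$.
Set $h(t)=g(x,\sqrt{2t})$ for $t\geq0$ and $h(t)=+\infty$ for $t<0$.
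If $h\equiv+\infty$, then \eqref{e:inv} is clear. Otherwise,
$h\in\Gamma_0(\RR)$, because $g(x,\cdot)$ is convex, lower
semicontinuous, and decreasing on $\RP$, and the square root is
concave and continuous. Since $h$ is decreasing on $\RP$,
$h^*=+\infty$ on $\RPP$. By \eqref{e:model},
$h^*(-1/\gamma)=-f_\gamma(x)\in\RR$ for every $\gamma\in\RPP$.
Moreover, $h^*(s)\to h^*(0)$ as $s\uparrow0$
\cite[Corollary~9.15]{Livre}. Hence,
$h(t)=h^{**}(t)=\sup_{\gamma\in\RPP}(f_\gamma(x)-t/\gamma)$, which is
\eqref{e:inv}.
\end{proof}

For fixed $x$, the passage between \eqref{e:model} and \eqref{e:inv}
parallels that between the $K$- and $E$-functionals of interpolation
theory \cite[Section~7.1]{Berg76}. The point of Theorem~\ref{t:prox}
is that concavity of the conjugates in $\gamma$ makes \eqref{e:inv}
jointly convex in $(x,r)$, although each term of the supremum is
concave in $r$.

\begin{corollary}
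\label{c:quad}
Let $(A_\gamma)_{\gamma\in\RPP}$ be bounded, linear, self-adjoint, and
strongly monotone operators on $\HH$. Then the following are
equivalent:
\begin{enumerate}
\item\label{c:qi}
The family is realized by an admissible pair $(L,\partial g)$ with
$g\in\Gamma_0(\GG)$.
\item\label{c:qii}
$\gamma\mapsto\gamma A_\gamma$ and $\gamma\mapsto A_\gamma^{-1}$ are
concave for the L\"owner order.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:qi}$\Rightarrow$\ref{c:qii}: By
Lemma~\ref{l:op}\ref{l:opiii}, $L\neq0$. Set
$f_\gamma=L\rc{\gamma}g$. By Lemma~\ref{l:fun}\ref{l:funiii},
$\partial f_\gamma=A_\gamma$. Thus, there are constants
$\kappa_\gamma$ such that
$f_\gamma(x)=\scal{x}{A_\gamma x}/2+\kappa_\gamma$ and
$f_\gamma^*(x)=\scal{x}{A_\gamma^{-1}x}/2-\kappa_\gamma$. Apply
Theorem~\ref{t:prox}\ref{t:piii} at $nx$, divide by $n^2$, and let
$n\to+\infty$.

\ref{c:qii}$\Rightarrow$\ref{c:qi}: Apply Theorem~\ref{t:prox} to
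$f_\gamma\colon x\mapsto\scal{x}{A_\gamma x}/2$ and use
Lemma~\ref{l:fun}\ref{l:funiii}.
\end{proof}

The necessity of \ref{c:qii} is akin to the Shannon--Hagelbarger
concavity theorem for resistive networks \cite{Shan56}. Since a
positive concave function on $\RPP$ is increasing, it contains the
L\"owner monotonicity established in \cite[Corollary~3.4(iv)]{Corn25}.

\begin{example}
\label{ex:scalar}
Let $\theta\colon\RPP\to\RPP$ and set $A_\gamma=\theta(\gamma)\Id$.
Then the following hold:
\begin{enumerate}
\item\label{ex:si}
The family is realizable if and only if $s\mapsto\ln\theta(e^s)$ is
nonexpansive on $\RR$.
\item\label{ex:sii}
It is realized by a subdifferential if and only if
$\gamma\mapsto\gamma\theta(\gamma)$ and $1/\theta$ are concave.
\end{enumerate}
For instance, $\theta(\gamma)=\gamma^\tau$ satisfies \ref{ex:si} if
and only if $|\tau|\leq1$, and \ref{ex:sii} if and only if
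$-1\leq\tau\leq0$. The decreasing function
$\theta(\gamma)=\max\{1,1/\gamma\}$ satisfies \ref{ex:si} but not
\ref{ex:sii}.
\end{example}
\begin{proof}
Apply Corollaries~\ref{c:thompson} and~\ref{c:quad}.
\end{proof}

\section{Rigidity of resolvent mixtures}
\label{sec:6}

In this section, $\HH$ and $(\GG_k)_{1\leq k\leq p}$ are
finite-dimensional, $0\neq L_k\in\BL(\HH,\GG_k)$, $\alpha_k\in\RPP$,
and $\sum_{k=1}^p\alpha_k\|L_k\|^2\leq1$. Given maximally monotone
operators $B_k\colon\GG_k\to2^{\GG_k}$ and $\gamma\in\RPP$, the
\emph{resolvent mixture} $\Mix_\gamma(\boldsymbol B)$ of
$\boldsymbol B=(B_k)_{1\leq k\leq p}$ is determined by
\begin{equation}
\label{e:mix}
J_{\gamma\Mix_\gamma(\boldsymbol B)}
=\sum_{k=1}^p\alpha_kL_k^*\circ J_{\gamma B_k}\circ L_k.
\end{equation}
The family $(\Mix_\gamma(\boldsymbol B))_{\gamma\in\RPP}$ is
realizable \cite[Examples~3.10 and~4.6]{Corn24}. The resolvent average
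is the case $L_k=\Id$ and $\sum_{k=1}^p\alpha_k=1$. We show that
analyticity survives in a weak form for such families, with no
regularity assumption on $\boldsymbol B$. The argument integrates over
Minty's parametrization of the graph, a device used systematically in
\cite{Albe99}.

\begin{lemma}
\label{l:ana}
Suppose that $\GG$ is finite-dimensional, let $B\colon\GG\to2^\GG$ be
maximally monotone, let $S\in\BL(\GG,\GG)$ be self-adjoint and
strongly monotone, and let $z\in\GG$. Then
\begin{equation}
F\colon\RPP\to\GG\colon\gamma\mapsto
\int_\GG e^{-\scal{y-z}{S(y-z)}}J_{\gamma B}y\,dy
\end{equation}
is real-analytic.
\end{lemma}
\begin{proof}
Set $P=J_B$, $Q=\Id-J_B$, and $\Theta_\gamma=P+\gamma Q$. The
operators $P$ and $Q$ are monotone and nonexpansive, and $P+Q=\Id$.
Hence, for $\gamma\in\RPP$, $\Theta_\gamma$ is Lipschitzian and
$\min\{1,\gamma\}$-strongly monotone, and it is therefore a bijection
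of $\GG$ with Lipschitzian inverse. Since $Qu\in B(Pu)$, we have
$J_{\gamma B}\circ\Theta_\gamma=P$. By Rademacher's theorem, $P$ has a
derivative $P'(u)$ at almost every $u$, and $\|P'(u)\|\leq1$. At such
a point, $\Theta_\gamma'(u)=\gamma\Id+(1-\gamma)P'(u)$ is strongly
monotone, so that its determinant is positive. The change of variables
formula for Lipschitzian maps \cite[Section~3.3]{Evan92} gives
\begin{equation}
\label{e:cv}
F(\gamma)=\int_\GG
e^{-\scal{\Theta_\gamma u-z}{S(\Theta_\gamma u-z)}}
\det\bigl(\gamma\Id+(1-\gamma)P'(u)\bigr)\,Pu\,du.
\end{equation}
Fix $\gamma_0\in\RPP$, and write $\gamma=\gamma_0+\zeta$ and
$w=\Theta_{\gamma_0}u-z$. The determinant in \eqref{e:cv} is a
polynomial in $\zeta$ whose coefficients are bounded in $u$, and the
exponent is the opposite of the polynomial
\begin{equation}
\label{e:pol}
\scal{w}{Sw}+2\zeta\scal{w}{S(Qu)}+\zeta^2\scal{Qu}{S(Qu)}.
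\end{equation}
The integrand thus extends to an entire function of
$\zeta\in\mathbb C$. Since $\Theta_{\gamma_0}^{-1}$ is Lipschitzian,
there is a constant $\eta$ such that
$\|u\|+\|Pu\|+\|Qu\|\leq\eta(1+\|w\|)$ for every $u$. Hence, there
exist $\varepsilon$, $\kappa$, and $\kappa'$ in $\RPP$ such that, for
$|\zeta|\leq\varepsilon$, the real part of \eqref{e:pol} is at least
$\kappa\|u\|^2-\kappa'$. On this disk, the integrand is dominated by a
multiple of $(1+\|u\|)e^{-\kappa\|u\|^2}$. The integral is therefore
holomorphic for $|\zeta|<\varepsilon$.
\end{proof}

\begin{theorem}
\label{t:rigid}
Given two $p$-tuples $\boldsymbol B$ and $\boldsymbol C$ of maximally
monotone operators on $(\GG_k)_{1\leq k\leq p}$, set
$Z(\boldsymbol B,\boldsymbol C)=\{\gamma\in\RPP\mid
\Mix_\gamma(\boldsymbol B)=\Mix_\gamma(\boldsymbol C)\}$. Then the
following hold:
\begin{enumerate}
\item\label{t:ri}
Suppose that every $L_k$ is surjective. Then, for all $\boldsymbol B$
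and $\boldsymbol C$, the following are satisfied:
\begin{enumerate}
\item
If $Z(\boldsymbol B,\boldsymbol C)$ has an accumulation point in
$\RPP$, then $Z(\boldsymbol B,\boldsymbol C)=\RPP$.
\item
If $J_{\gamma\Mix_\gamma(\boldsymbol B)}$ is linear for every
$\gamma\in\RPP$, then it is a real-analytic function of $\gamma$.
\end{enumerate}
\item\label{t:rii}
Suppose that some $L_k$ is not surjective. Then every relatively
closed subset of $\RPP$ is of the form
$Z(\boldsymbol B,\boldsymbol C)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:ri}: Let $\mathsf N$ be the standard Gaussian measure on $\HH$,
let $x\in\HH$, and set
$T_\gamma=J_{\gamma\Mix_\gamma(\boldsymbol B)}$. The image
$\mathsf N_k$ of $\mathsf N$ under $L_k$ is the centered Gaussian
measure with covariance $L_k\circ L_k^*$, which is invertible. By
\eqref{e:mix} and Lemma~\ref{l:ana},
\begin{equation}
\gamma\mapsto(T_\gamma*\mathsf N)(x)
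=\sum_{k=1}^p\alpha_kL_k^*
\int_{\GG_k}J_{\gamma B_k}(L_kx-y)\,\mathsf N_k(dy)
\end{equation}
is real-analytic. If $T_\gamma$ is linear, then
$T_\gamma*\mathsf N=T_\gamma$, which proves (b). To prove (a), set
$R_\gamma=T_\gamma-J_{\gamma\Mix_\gamma(\boldsymbol C)}$. By the
identity theorem, $(R_\gamma*\mathsf N)(x)=0$ for all $\gamma\in\RPP$
and $x\in\HH$. Since $R_\gamma$ is Lipschitzian, it is a tempered
distribution. The product of its Fourier transform with a Gaussian
function is zero, and hence $R_\gamma=0$.

\ref{t:rii}: Say that $V=\ran L_1\neq\GG_1$, and let $Z$ be relatively
closed in $\RPP$. Set
$\theta(\gamma)=\exp(\min\{1,d_{\ln Z}(\ln\gamma)\})$, with
$d_\varnothing\equiv+\infty$, and identify $V\oplus\RR$ with a
subspace of $\GG_1$. By Example~\ref{ex:scalar}\ref{ex:si} and
Theorem~\ref{t:gauge}\ref{t:giv}, the family
$(\theta(\gamma)\Id_V)_{\gamma\in\RPP}$ is realized by the canonical
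injection of $V$ and a maximally monotone operator on $V\oplus\RR$.
Let $B_1$ be the product of this operator and the zero operator on
$(V\oplus\RR)^\perp$. By Lemma~\ref{l:op}\ref{l:opii},
$\proj_V(J_{\gamma B_1}v)=v/(1+\gamma\theta(\gamma))$ for every
$v\in V$. Set $C_1=\Id$ and $B_k=C_k=0$ for $k\geq2$. Since
$L_1^*=L_1^*\circ\proj_V$,
\begin{equation}
J_{\gamma\Mix_\gamma(\boldsymbol B)}
-J_{\gamma\Mix_\gamma(\boldsymbol C)}
=\alpha_1\Bigl(\frac{1}{1+\gamma\theta(\gamma)}
-\frac{1}{1+\gamma}\Bigr)L_1^*\circ L_1.
\end{equation}
This vanishes exactly when $\theta(\gamma)=1$, that is, when
$\gamma\in Z$.
\end{proof}

\begin{remark}
\label{r:co}
The resolvent of a comixture differs from \eqref{e:mix} by the fixed
linear operator $\Id-\sum_{k=1}^p\alpha_kL_k^*\circ L_k$
\cite[Example~3.10]{Corn24}. Theorem~\ref{t:rigid} therefore holds for
comixtures too. Finite dimension is essential to our proof of
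\ref{t:ri}, and we do not know whether resolvent averages have the
unique continuation property in infinite-dimensional spaces.
\end{remark}

Our last result shows that the additional dimension in
Theorem~\ref{t:gauge} can neither be removed nor be replaced by
averaging.

\begin{corollary}
Set $A_\gamma=\max\{1,\gamma\}\Id$ for every $\gamma\in\RPP$. Then the
following hold:
\begin{enumerate}
\item\label{c:li}
$(A_\gamma)_{\gamma\in\RPP}$ is realizable, but it is not the family
of resolvent averages of any finite collection of maximally monotone
operators on $\HH$.
\item\label{c:lii}
If an admissible pair $(L,B)$ generates this family by composition or
by cocomposition, then $\dim\GG\geq\dim\HH+1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The linear operator
$J_{\gamma A_\gamma}=(1+\gamma\max\{1,\gamma\})^{-1}\Id$ is not a
differentiable function of $\gamma$ at $\gamma=1$.

\ref{c:li}: Combine Example~\ref{ex:scalar}\ref{ex:si} and
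Theorem~\ref{t:rigid}\ref{t:ri}(b).

\ref{c:lii}: Since $\dom A_1=\ran A_1=\HH$,
Lemma~\ref{l:op}\ref{l:opiii}--\ref{l:opiv} shows that $L^*$ is
surjective. If $\dim\GG\leq\dim\HH$, then $L$ is bijective. In view of
Lemma~\ref{l:op}\ref{l:opii} and Remark~\ref{r:co}, this contradicts
Theorem~\ref{t:rigid}\ref{t:ri}(b) with $p=1$ and $\alpha_1=1$.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{Albe99}
G. Alberti and L. Ambrosio,
A geometrical approach to monotone functions in $\RR^n$,
\emph{Math. Z.}, vol. 230, pp. 259--316, 1999.

\bibitem{Arli20}
Yu. Arlinski\u{\i} and S. Hassi,
Stieltjes and inverse Stieltjes holomorphic families of linear
relations and their representations, arXiv:1807.01691, 2018.

\bibitem{Bart16}
S. Bartz, H. H. Bauschke, S. M. Moffat, and X. Wang,
The resolvent average of monotone operators: Dominant and recessive
properties, \emph{SIAM J. Optim.}, vol. 26, pp. 602--634, 2016.

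\bibitem{Livre}
H. H. Bauschke and P. L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
2nd ed. Springer, New York, 2017.

\bibitem{Bear83}
A. F. Beardon,
\emph{The Geometry of Discrete Groups}. Springer, New York, 1983.

\bibitem{Berg76}
J. Bergh and J. L\"ofstr\"om,
\emph{Interpolation Spaces: An Introduction}. Springer, Berlin, 1976.

\bibitem{Comb23}
P. L. Combettes,
Resolvent and proximal compositions,
\emph{Set-Valued Var. Anal.}, vol. 31, art. 22, 2023.

\bibitem{Comb24}
P. L. Combettes and D. J. Cornejo,
Variational analysis of proximal compositions and integral proximal
mixtures, arXiv:2408.07235, 2024.

\bibitem{Corn24}
D. J. Cornejo,
Parametrized families of resolvent compositions,
arXiv:2410.01090, 2024.

\bibitem{Corn25}
D. J. Cornejo,
Resolvent compositions for positive linear operators,
arXiv:2509.07251, 2025.

\bibitem{Derk06}
V. Derkach, S. Hassi, M. Malamud, and H. de Snoo,
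Boundary relations and their Weyl families,
\emph{Trans. Amer. Math. Soc.}, vol. 358, pp. 5351--5400, 2006.

\bibitem{Evan92}
L. C. Evans and R. F. Gariepy,
\emph{Measure Theory and Fine Properties of Functions}.
CRC Press, Boca Raton, FL, 1992.

\bibitem{Rock66}
R. T. Rockafellar,
Characterization of the subdifferentials of convex functions,
\emph{Pacific J. Math.}, vol. 17, pp. 497--510, 1966.

\bibitem{Shan56}
C. E. Shannon and D. W. Hagelbarger,
Concavity of resistance functions,
\emph{J. Appl. Phys.}, vol. 27, pp. 42--43, 1956.

\end{thebibliography}
\end{document}
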